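# Five scaling regimes for the covariance between Poisson bursts and their randomly centered on–off workload

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poisson sessions carrying stationary on–off activity are considered. Session and on–off durations have regularly varying tails with indices $\alpha_{sess},\alpha_{min}\in(1,2)$, and the on–off durations have densities. Random centering leaves a residual workload that is uncorrelated with the number of sessions. The empirical covariance of these two processes is studied as the time horizon grows, for arrival rates that are bounded away from zero and may grow with the horizon. When $\alpha_{min}+2\alpha_{sess}<4$ there are five regimes. In order of increasing arrival rate, the finite-dimensional limits are a stable Lévy motion, a nonstable Lévy process, a stable Lévy motion with a different index, a Gaussian–Poisson double integral and a Gaussian double integral. The result follows from a limit theorem for mixed orthogonal polynomials of the two processes. Convergence holds in the space of continuous functions in the last two regimes, while $M_1$ tightness fails in the second and third.

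**Keywords:** teletraffic, random centering, on–off process, heavy tails, sample covariance, stable Lévy motion.

## 1 Introduction

Heavy-tailed workload models usually have three scaling limits. For superposed on–off sources [Taqqu, Willinger and Sherman (1997)] and for the infinite source Poisson model, cumulative work is close to a stable Lévy motion if the number of sources grows slowly with the time scale. It is close to fractional Brownian motion (fBm) if that number grows quickly [Mikosch et al. (2002)]. The Telecom process appears at the one critical rate in between [Gaigalas and Kaj (2003); Kaj and Taqqu (2008); Dombry and Kaj (2011)]. Leipus, Pilipauskaitė and Surgailis (2021) extend this picture to broad classes of shot-noise and regenerative inputs.

Rolls (2010) placed an on–off source inside each Poisson session. If $N$ counts the live sessions, $A$ counts those that are on, and $\mu$ is the on probability, his random centering is the decomposition $A=\mu N+X$. The first term has Hurst parameter $H_{ISP}=(3-\alpha_{sess})/2$. Using iterated limits, he showed that $X$ has the smaller parameter $(4-\alpha_{min}-\alpha_{sess})/2$ when $\alpha_{min}+\alpha_{sess}<3$. One Poisson process thus produces two uncorrelated but dependent processes with different degrees of memory.

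Nonlinear statistics have been treated in several related models. Roueff, Samorodnitsky and Soulier (2012) obtain stable limits for bounded functionals of the infinite source Poisson model at a fixed arrival rate. Surgailis (2023) uses Charlier polynomials to extend the three regimes to functionals of rank one. Both results are driven by the mean effect of adding one session, which random centering makes zero. Sample covariances are studied by Hsieh, Hurvich and Soulier (2007) for duration-driven series and by Leipus et al. (2019) for random-coefficient autoregressive panels. Pilipauskaitė and Surgailis (2016) find two critical rates and several stable indices for a linear statistic of a planar grain model, where they come from the shape of the grains.

This paper asks how nearly uncorrelated $X$ and $N$ are along a single trace. The object of study is
$$Q(t)=\int_0^tX(u)\,\bigl(N(u)-\mathbb EN(u)\bigr)\,du .$$
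Suppose $\alpha_{min}+2\alpha_{sess}<4$ and, for simplicity, that the tails are asymptotic to powers. Over a horizon $T$, the limit of $Q$ then changes at two arrival rates,
$$\lambda\asymp T^{(\alpha_{sess}-1)/\alpha_{min}}\qquad\text{and}\qquad\lambda\asymp T^{\alpha_{min}+\alpha_{sess}-2}.$$
Below the first rate the limit is stable with index $\alpha_{min}+\alpha_{sess}-1$. Between the two it is symmetric stable with index
$$\gamma=\frac{\alpha_{min}+\alpha_{sess}-1}{H_{ISP}} .$$
So the session Hurst parameter, which random centering removes from the workload, reappears inside a stable index. Nothing changes at the usual critical rate $T^{\alpha_{sess}-1}$ of the sessions. The limit for the fastest growth is of the type known for functions of Gaussian processes [Dobrushin and Major (1979); Taqqu (1979); Arcones (1994)].

Section 2 collects notation and defines the limit processes, and Section 3 sets up the model. Section 4 states and proves the limit theorems. Section 5 considers convergence of paths. Section 6 evaluates the exponents for the parameters in Rolls's simulations, and Section 7 concludes.

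## 2 Background

Let $W$ be a stationary alternating renewal process, equal to 1 when on and 0 when off. The on and off durations $L_1,L_2$ have densities, tails $\bar F_1,\bar F_2$ and means $\mu_1,\mu_2$. Assume that $\bar F=\bar F_1+\bar F_2$ is regularly varying with index $-\alpha_{min}$, where $1<\alpha_{min}<2$, and that $\bar F_i/\bar F\to\pi_i\in[0,1]$. Let $r$ be the autocovariance of $W$, and put
$$\bar\mu=\mu_1+\mu_2,\qquad \mu=\mu_1/\bar\mu,\qquad D(t)=\bar\mu^{-1}\int_t^\infty\bar F(v)\,dv .$$
Thus $D(t)$ is the probability that $W$ does not switch during $[0,t]$. Let $\xi$ equal $1-\mu$ with probability $\pi_1$ and $-\mu$ with probability $\pi_2$. Let $\xi^{(k)}$ be a product of $k$ independent copies of $\xi$.

Karamata's theorem and Potter's bounds [Bingham, Goldie and Teugels (1987)] are used throughout. In particular, let $f$ be positive, bounded, nonincreasing and regularly varying with index $-\theta$. Then for $\theta'>\theta$,
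$$f(xt)/f(x)\le C\max(1,t^{-\theta'}),\qquad x\ge1,\ t>0. \tag{2.1}$$
Write $\psi(y)=e^{iy}-1-iy$. A Lévy process has *exponent* $\Psi$ if its characteristic function at time $t$ is $e^{t\Psi}$. As in Rolls (2010), $\mathcal L\lim$ denotes convergence of finite-dimensional distributions.

**Poisson integrals.** Let $\Pi$ be a Poisson process. Integrals, norms and inner products of kernels refer to its intensity. For a bounded $f$ whose support has finite measure, set
$$\mathcal E(f)=e^{-\int f}\prod_{\omega\in\Pi}(1+f(\omega)).$$
The multiple Wiener–Itô integral $I(f_1,\dots,f_m)$ of $f_1\otimes\cdots\otimes f_m$ is the coefficient of $z_1\cdots z_m$ in $\mathcal E(\sum z_if_i)$ [Surgailis (1984); Last and Penrose (2018), Chapter 12]. It is multilinear and centered. Integrals of different orders are orthogonal, and
$$\mathbb E\,I(f_1,\dots,f_m)I(f'_1,\dots,f'_m)=\sum_{\sigma}\prod_i\langle f_i,f'_{\sigma(i)}\rangle, \tag{2.2}$$
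where the sum is over permutations. If the kernels form two groups with disjoint supports, $I$ is the product of the two independent integrals. The notation $f^{[j]}$ means $f$ repeated $j$ times.

**Systems of intervals.** A measure $\nu$ on $(0,\infty)$ defines the measure $ds\,\nu(d\ell)$ on intervals $[s,s+\ell)$. The mass of the intervals containing $[0,t]$ is the *covering function*
$$\nu^\sharp(t)=\int(\ell-t)_+\,\nu(d\ell),$$
which determines $\nu$. Take the product of two such measures on intervals, and map each intersecting pair to its intersection. The image is shift invariant, and its length measure is denoted by $\nu\sqcap\nu'$. An intersection contains $[0,t]$ exactly when both intervals do, so
$$(\nu\sqcap\nu')^\sharp=\nu^\sharp\,\nu'^\sharp .$$
The operation is monotone in each argument, and its total mass is $\iint(\ell+\ell')\,\nu(d\ell)\nu'(d\ell')$. For $\theta>0$ let
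$$\Lambda_\theta(d\ell)=\theta(1+\theta)\,\ell^{-2-\theta}d\ell .$$
Then $\Lambda_\theta^\sharp(t)=t^{-\theta}$, and hence $\Lambda_\theta\sqcap\Lambda_{\theta'}=\Lambda_{\theta+\theta'}$.

**Limit processes.** Fix $0<a<b$ and $p,q\in(0,\infty]$. Let $\mathcal M_1$ be a compensated Poisson measure on intervals with intensity $p\,ds\,\Lambda_a(d\ell)$, divided by $\sqrt{p\vee1}$. Let $\mathcal M_2$ be an independent compensated Poisson measure on marked intervals with intensity $q\,ds\,\Lambda_b(d\ell)\,\mathbb P(\xi\in de)$, divided by $\sqrt{q\vee1}$. When $p$ or $q$ is infinite, use instead Gaussian white noise whose control measure is the stated intensity without that factor. For $ja+kb<1$ define the multiple integral
$$Z^{p,q}_{jk}(t)=\frac1{j!\,k!}\int e_1\cdots e_k\,\Bigl|[0,t]\cap\bigcap_{i\le j}J_i\cap\bigcap_{i\le k}J'_i\Bigr|\;\prod_{i\le j}\mathcal M_1(dJ_i)\prod_{i\le k}\mathcal M_2(dJ'_i,de_i). \tag{2.3}$$
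The squared norm of the integrand is $(\mathbb E\xi^2)^k\int_0^t\!\int_0^t|u-v|^{-ja-kb}\,du\,dv$. Hence, uniformly in $p$ and $q$,
$$\mathbb E\,Z^{p,q}_{jk}(t)^2\le Ct^{2-ja-kb}. \tag{2.4}$$

The joint finite-dimensional laws of these processes are continuous in $(p,q)\in(0,\infty]^2$. To see this, approximate the integrands in $L^2$ by linear combinations of indicators of products of disjoint sets. The errors are uniform in $p,q$. The approximating integrals are polynomials in finitely many normalized Poisson variables, for which the assertion is clear. Compare Dynkin and Mandelbaum (1983).

Write $Z^p_j=Z^{p,q}_{j0}$ and $Z_0^p(t)=t$. Then $Z_1^\infty$ is an fBm with variance $2t^{2-a}/((1-a)(2-a))$. For finite $p$, the process $\mathsf T_p=\sqrt{p\vee1}\,Z_1^p$ is the Telecom process. A change of variables gives
$$\mathsf T_p(c\,\cdot)\overset{d}{=}c\,\mathsf T_{pc^{-a}}(\cdot). \tag{2.5}$$

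## 3 The model description

A session is a point $(s,v,w)$ of a Poisson process with intensity $\lambda\,ds\,\mathbb P(V\in dv)\,\mathbb P(W\in dw)$. It is alive on $[s,s+v)$ and has activity $w$. The tail of $V$ is regularly varying with index $-\alpha_{sess}$, where $1<\alpha_{sess}<2$. The rate $\lambda=\lambda_T$ may depend on $T$, subject only to $\inf_T\lambda_T>0$. All limits may be taken along a sequence $T\to\infty$.

Put
$$a=\alpha_{sess}-1,\qquad b=\alpha_{min}+\alpha_{sess}-2,\qquad G(t)=\mathbb E(V-t)_+,$$
$$p(t)=\lambda G(t),\qquad q(t)=\lambda G(t)D(t).$$
The functions $G$ and $GD$ are regularly varying with indices $-a$ and $-b$. Here $p(t)$ is the mean number of sessions covering $[0,t]$, and $q(t)$ is the mean number that do so without switching.

Define the kernels $g_u=\mathbf 1_{[s,s+v)}(u)$ and $h_u=g_u\,(w(u)-\mu)$. Their sums over all sessions are $N(u)$ and $X(u)=A(u)-\mu N(u)$. Let $\rho=\mathbb EN(u)$ and
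$$P_{jk}(u)=\frac{I(g_u^{[j]},h_u^{[k]})}{j!\,k!},\qquad S_{jk}(t)=\int_0^tP_{jk}(u)\,du .$$
The $P_{jk}$ are bivariate Charlier polynomials, with generating function
$$\sum_{j,k}P_{jk}\,z_1^jz_2^k=e^{-\rho z_1}\bigl(1+z_1+(1-\mu)z_2\bigr)^{A}\bigl(1+z_1-\mu z_2\bigr)^{N-A}.$$
Given the session times, the right side has conditional mean $e^{-\rho z_1}(1+z_1)^N$. So the $P_{jk}$ with $k\ge1$ span the randomly centered polynomials in $(N,A)$. In particular $P_{01}=X$ and $P_{11}=X(N-1-\rho)$, which gives
$$Q=S_{01}+S_{11}. \tag{3.1}$$

## 4 Main results

The first theorem covers $a+b<1$, that is, $\alpha_{min}+2\alpha_{sess}<4$. The second covers $a+b>1$. In both, $x=x_T$ is the unique solution of
$$T\,q(x)=x. \tag{4.1}$$
Note that $x\to\infty$. If $q(T)\to0$ then $x/T\to0$, since $x\ge\delta T$ would imply $x/T=q(x)\le C_\delta\, q(T)$. In that case $x$ is the order of the longest stretch of $[0,T]$ that any session spends in one state.

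**Theorem 4.1.** *Let $a+b<1$. In (i)–(iii) assume also that $q(T)\to0$.*

*(i) If $p(x)\to0$, then $\mathcal L\lim Q(Tt)/x=\mathsf S(t)$, the $(1+b)$-stable Lévy motion with exponent $\int\mathbb E\psi(z\xi\ell)\,\Lambda_b(d\ell)$.*

*(ii) If $p(x)\to\kappa\in(0,\infty)$, then $\mathcal L\lim Q(Tt)/x$ is the Lévy process with exponent*
$$\int\mathbb E\,\psi\bigl(z\xi\,(\ell+\mathsf T_\kappa(\ell))\bigr)\,\Lambda_b(d\ell),$$
*where $\xi$ and $\mathsf T_\kappa$ are independent. This process is not stable.*

*(iii) If $p(x)\to\infty$, then $\mathcal L\lim Q(Tt)/(x\sqrt{p(x)})$ is the symmetric stable Lévy motion with exponent $-c_\gamma|z|^\gamma$, where*
$$\gamma=\frac{1+b}{1-a/2}\in(1+b,2),\qquad c_\gamma=\frac{b\,\Gamma(1-\gamma/2)\,\mathbb E|\xi|^\gamma}{((1-a)(2-a))^{\gamma/2}} .$$

*(iv) If $q(T)\to\kappa\in(0,\infty)$, then $\mathcal L\lim Q(Tt)/(T\sqrt{p(T)})=\sqrt{\kappa\vee1}\,Z_{11}^{\infty,\kappa}(t)$.*

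*(v) If $q(T)\to\infty$, then $\mathcal L\lim Q(Tt)/(T\sqrt{p(T)q(T)})=Z_{11}^{\infty,\infty}(t)$. This process lies in the second Wiener chaos and is self-similar with index $1-(a+b)/2$.*

Every sequence of arrival rates has a subsequence in one of these five cases.

**Theorem 4.2.** *Let $a+b>1$. Assume, as in Rolls (2010), that $r$ is regularly varying with index $1-\alpha_{min}$. Put $\sigma_j^2=2\int_0^\infty G(t)^{j+1}r(t)\,dt$, and let $\mathsf B$ be a standard Brownian motion.*

*(i) If $b>1$, then $\mathcal L\lim Q(Tt)/\sqrt{T(\lambda\sigma_0^2+\lambda^2\sigma_1^2)}=\mathsf B(t)$.*

*(ii) If $b<1$ and $x/(x+\lambda\sqrt T)\to\kappa\in[0,1]$, then*
$$\mathcal L\lim\frac{Q(Tt)}{x+\lambda\sqrt T}=\kappa\,\mathsf S(t)+(1-\kappa)\sigma_1\mathsf B(t),$$
*where $\mathsf S$ has the exponent in Theorem 4.1(i) and is independent of $\mathsf B$.*

Theorem 4.1 is a consequence of the next result, in which $x$ is no longer required to solve (4.1).

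**Theorem 4.3.** *Let $\mathcal J$ be a finite set of pairs $(j,k)$ with $j\ge0$, $k\ge1$ and $ja+kb<1$. Let $x=x_T\to\infty$, and put*
$$n=T/x,\qquad p=p(x),\qquad q=q(x),\qquad B_{jk}=x\,(p\vee1)^{j/2}(q\vee1)^{k/2}.$$
*The joint limit $\mathcal L\lim\,(S_{jk}(Tt)/B_{jk})_{(j,k)\in\mathcal J}$ exists in each of the following cases.*

*(a) Suppose $n\to\infty$, $p\to0$ and $np^jq^k\to c_{jk}\in[0,\infty)$ for all pairs in $\mathcal J$. The limit is the Lévy process with exponent*
$$\sum_{(j,k)\in\mathcal J}\frac{c_{jk}}{j!\,k!}\int\mathbb E\,\psi(z_{jk}\,\xi^{(k)}\ell)\,\Lambda_{ja+kb}(d\ell). \tag{4.2}$$

*(b) Suppose $n\to\infty$, $p\to p_*\in(0,\infty]$, all pairs in $\mathcal J$ have the same $k$, and $nq^k\to c\in(0,\infty)$. The limit is the Lévy process with exponent*
$$\frac c{k!}\int\mathbb E\,\psi\Bigl(\xi^{(k)}\sum_jz_{jk}Z_j^{p_*}(\ell)\Bigr)\,\Lambda_{kb}(d\ell), \tag{4.3}$$
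*where $\xi^{(k)}$ is independent of the $Z_j^{p_*}$.*

*(c) Suppose $x=T$ and $q\to q_*\in(0,\infty]$. The limit is $(Z_{jk}^{\infty,q_*})_{(j,k)\in\mathcal J}$. In this case $\mathcal J$ may also contain pairs $(j,0)$ with $0<ja<1$.*

For a single pair these cases are again exhaustive along subsequences: when $q(T)\to0$, choose $x$ to solve $n(p\wedge1)^jq^k=1$. Case (a) gives the stable index $1+ja+kb$. Since $Z_j^\infty$ is self-similar with index $1-ja/2$, case (b) with $p_*=\infty$ gives the stable index
$$\frac{1+kb}{1-ja/2}.$$
For $j=0$ the two limits coincide and only three regimes remain. For every $j\ge1$ the two indices differ.

The extra regimes exist because $q(x)/p(x)\to0$. Sessions of length about $x$ can be plentiful while stretches of length $x$ without a switch are still rare. Each such stretch then integrates a nearly Gaussian session count. A stretch of length $\ell$ contributes a jump of order $\ell^{H_{ISP}}$ to the rescaled $Q$, which explains the formula for $\gamma$.

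The proofs take four steps. Section 4.1 gives moment bounds. Section 4.2 replaces the model by two independent Poisson systems of intervals. Section 4.3 finds the limits for those systems, and Section 4.4 completes the proofs.

### 4.1 Moment bounds

**Lemma 4.1.** *For bounded kernels whose supports have finite measure, $I=I(f_1,\dots,f_m)$ satisfies*
$$\mathbb E|I|\le C_m\prod_i\min(\|f_i\|_1,\|f_i\|_2),\qquad(\mathbb EI^4)^{1/4}\le C_m\prod_i\max(\|f_i\|_2,\|f_i\|_\infty).$$

**Proof.** For complex $f$ and $\beta\in\{1,4\}$,
$$\mathbb E|\mathcal E(f)|^\beta=\exp\int\bigl(|1+f|^\beta-1-\beta\operatorname{Re}f\bigr).$$
For $\beta=1$ the integrand is at most $2\min(|f|,|f|^2)$. For $\beta=4$ and $|f|\le m$ it is at most $C_m|f|^2$. Take $f=\sum z_if_i$, with $1/|z_i|$ equal to the $i$th factor of the claimed bound. Then $\mathbb E|\mathcal E(f)|^\beta\le C_m$ on this torus. Apply Cauchy's formula for the coefficient of $z_1\cdots z_m$, followed by Minkowski's inequality. ∎

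Next, long on–off periods are separated from short ones. Let $L(u)$ be the length of the period containing $u$. Then
$$\mathbb P(L(0)>y)=\bar\mu^{-1}\sum_i\mathbb E[L_i;L_i>y]\le CD(y).$$
Take $y\ge2$ large enough that this probability is below $1/2$, and define
$$\mu^y=\mathbb E[W(0)\mid L(0)\le y],\qquad\eta^y=(W-\mu^y)\mathbf 1\{L\le y\},$$
$$\zeta^y=W-\mu-\eta^y=(W-\mu)\mathbf 1\{L>y\}+(\mu^y-\mu)\mathbf 1\{L\le y\}.$$
Both processes are stationary, centered and bounded by 1. Since $\mathbb E\zeta^y(0)=0$,
$$|\mu^y-\mu|+\mathbb E|\zeta^y(0)|\le CD(y). \tag{4.4}$$
Write $f\preceq f'$ if $f'-f$ is nonnegative definite.

**Lemma 4.2.** *Let $K_y(t)=\int_1^ye^{-|t|/\ell}D(\ell)\,d\ell/\ell$. The autocovariance of $\eta^y$ is $\preceq CK_y$, and those of $W$ and $\zeta^y$ are $\preceq CK_\infty$. Moreover,*
$$0\le K_y(t)\le CD(|t|)\,e^{-|t|/(2y)},$$
*including for $y=\infty$. The constants do not depend on $y$.*

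**Proof.** Laplace transforms are used, as in Taqqu, Willinger and Sherman (1997). Let $r_y$ be the autocovariance of $\eta^y$, and let $e_i(\ell)$ be the value of $\eta^y$ on a period of type $i$ and length $\ell$. For $\operatorname{Re}s\ge0$ put
$$\phi_i=\mathbb Ee^{-sL_i},\qquad u_i=\mathbb E\Bigl[e_i(L_i)\int_0^{L_i}e^{-st}dt\Bigr].$$
Started at the beginning of an on period, the mean of $\eta^y$ has Laplace transform $(u_1+\phi_1u_2)/(1-\phi_1\phi_2)$. The formula for an off period is symmetric. Conditioning on the period containing 0 therefore gives, for $\operatorname{Re}s>0$,
$$\bar\mu\int_0^\infty e^{-st}r_y(t)\,dt=\sum_i\mathbb E\Bigl[e_i(L_i)^2\int_0^{L_i}(L_i-t)e^{-st}dt\Bigr]+\frac{(u_1+u_2)^2-u_1^2(1-\phi_2)-u_2^2(1-\phi_1)}{1-\phi_1\phi_2}. \tag{4.5}$$
Finite means and the existence of densities imply $|1-\phi_1\phi_2|\ge c(|s|\wedge1)$ on the closed half-plane. Also $|u_i|\le\min(\mu_i,2/|s|)$ and $|1-\phi_i|\le\min(\mu_i|s|,2)$.

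Let $|s|\le1$ and $y_s=\min(y,1/|s|)$. Because $\eta^y$ is centered, $u_1+u_2$ vanishes at $s=0$. Hence
$$|u_1+u_2|\le2|s|\sum_i\mathbb E[L_i(L_i\wedge y_s)]\le C|s|\,y_sD(y_s).$$
The first term of (4.5) is at most $2\sum_i\mathbb E[L_i(L_i\wedge y_s)]$ in modulus. Since $y_sD(y_s)$ is bounded below, (4.5) is $O(y_sD(y_s))$.

For $|s|\ge1$ the second term of (4.5) is $O(|s|^{-2})$. The first is bounded, and at $s=i\omega$ its real part is at most $4/\omega^2$.

The real part of (4.5) is a multiple of the Poisson integral of the spectral measure of $\eta^y$. It is bounded, so the spectral measure has a density given by the boundary values. This density is at most $Cy_\omega D(y_\omega)$ for $|\omega|\le1$, and at most $C\omega^{-2}$ otherwise.

The spectral density of $K_y$ is
$$\frac1\pi\int_1^y\frac{D(\ell)}{1+\ell^2\omega^2}\,d\ell .$$
It has lower bounds of the same two orders. For $|\omega|\le1$, integrate over $[\ell_0/2,\ell_0]$ with $\ell_0=\min(y,2/|\omega|)$. For $|\omega|>1$, integrate over $[1,2]$. Thus $r_y\preceq CK_y\preceq CK_\infty$. Letting $y\to\infty$ gives $r\preceq CK_\infty$, and the autocovariance of $\zeta^y$ is $\preceq2r+2r_y$.

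Finally, $K_\infty(0)<\infty$. For $t\ge1$, split the integral defining $K_\infty(t)$ at $\ell=t$. Use $D(\ell)\le C(t/\ell)D(t)$ below $t$ and Karamata's theorem above $t$. This gives $K_\infty(t)\le CD(t)$. The last assertion now follows from $K_y(t)\le e^{-t/(2y)}K_\infty(t/2)$. ∎

Fix a pair $(j,k)$, and put $m=j+k$, $\theta=ja+kb$ and $\Delta(t)=p(t)^jq(t)^k$. For a set $E$ of session lengths let
$$g_u^E=g_u\mathbf 1\{v\in E\},\qquad G_E(t)=\mathbb E[(V-t)_+;V\in E].$$
Consider kernels $f_{i,u}=g_u^{E_i}$ for $i\le j$, and $f_{i,u}=g_u^{E_i}\omega_i(u)$ for $i>j$, where each $\omega_i$ is one of $W-\mu$, $\eta^y$, $\zeta^y$. The inner product $\langle f_{i,0},f_{i,t}\rangle$ is $\lambda G_{E_i}(|t|)$, multiplied by the autocovariance of $\omega_i$ when $i>j$.

By (2.2), for any interval $J$ the variance of $\int_JI(f_{1,u},\dots,f_{m,u})\,du$ is at most
$$m!\int_J\int_J\prod_i\langle f_{i,u},f_{i,u'}\rangle\,du\,du'.$$
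Products of nonnegative definite functions are nonnegative definite, so each autocovariance may be replaced by its majorant from Lemma 4.2. Therefore
$$\mathbb E\Bigl(\int_JI(f_{1,u},\dots,f_{m,u})\,du\Bigr)^2\le C|J|\int_0^{|J|}\Delta(t)\prod_i\frac{G_{E_i}(t)}{G(t)}\,dt . \tag{4.6}$$
If some $\omega_i$ is $\eta^y$, a factor $e^{-t/(2y)}$ may be inserted in the last integral.

### 4.2 Reduction to two independent systems of intervals

Assume the hypotheses of Theorem 4.3 and write $B=B_{jk}$. In all three cases $n(p\wedge1)^j(q\wedge1)^k$ is bounded. With $\varphi(p)=\min(p,\sqrt p)$, this gives
$$x\Delta(x)\le CB^2/T,\qquad\varphi(p)^j\varphi(q)^k\le CB/T. \tag{4.7}$$
Call a process depending on $T$ and $\varepsilon\in(0,1)$ *negligible* if it can be written as $R'+R''$ so that, for all intervals $J$,
$$\mathbb E\Bigl|\int_JR'\Bigr|\le\delta B\frac{|J|}T,\qquad\mathbb E\Bigl(\int_JR''\Bigr)^2\le\delta B^2\frac{|J|}T,\qquad\lim_{\varepsilon\to0}\limsup_{T\to\infty}\delta=0. \tag{4.8}$$
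Finite sums of negligible processes are negligible.

**Lemma 4.3.** *Let $P^\varepsilon_{jk}$ be defined as $P_{jk}$, with all kernels restricted to $\varepsilon x<v\le x/\varepsilon$. Then $P_{jk}-P_{jk}^\varepsilon$ is negligible.*

**Proof.** By multilinearity the difference is a finite sum of integrals. In each, one distinguished kernel is restricted either to $v\le\varepsilon x$ or to $v>x/\varepsilon$.

In the first case, (4.6) is at most
$$C|J|\int_0^{\varepsilon x}\Delta(t)\,dt\sim C|J|\,x\Delta(x)\,\frac{\varepsilon^{1-\theta}}{1-\theta}.$$
By (4.7) the term is negligible.

In the second case, the distinguished kernel has $G_E(t)\le\min\{G(t),CG(x/\varepsilon)\}$. Split every kernel according to whether $v\le x$ or $v>x$. On $v>x$, also split $W-\mu=\eta^x+\zeta^x$.

If a resulting term contains a restriction $v\le x$ or a factor $\eta^x$, then (4.6) is at most
$$C|J|\int_0^\infty\Delta(t)\,e^{-t/(2x)}\min\Bigl\{1,\frac{G(x/\varepsilon)}{G(t)}\Bigr\}\,dt .$$
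By (2.1) and dominated convergence, this integral divided by $x\Delta(x)$ tends to
$$\int_0^\infty t^{-\theta}e^{-t/2}\min\{1,(\varepsilon t)^a\}\,dt\le C\varepsilon^a .$$
These terms satisfy the second bound in (4.8).

In the remaining term, all kernels are bounded by 1. By (4.4), $j$ of them have $L^1$ norm at most $Cp$, and $k$ of them have $L^1$ norm at most $Cq$. The bound for the distinguished kernel has the additional factor $G(x/\varepsilon)/G(x)\to\varepsilon^a$. Since $\|f\|_2\le\|f\|_1^{1/2}$ for these kernels, Lemma 4.1 bounds the first absolute moment by $C\varepsilon^{a/2}\varphi(p)^j\varphi(q)^k$ for large $T$. By (4.7), this term satisfies the first bound in (4.8). ∎

Define
$$\nu_1^\varepsilon=\Lambda_a|_{(\varepsilon,1/\varepsilon]},\qquad\nu_2^\varepsilon=\nu_1^\varepsilon\sqcap\Lambda_{b-a}|_{(\varepsilon,\infty)} .$$
These are finite measures on $(0,1/\varepsilon]$. They increase to $\Lambda_a$ and $\Lambda_b$ as $\varepsilon\downarrow0$.

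The *reduced model* consists of two independent Poisson processes. The first is a process of intervals with intensity $p\,ds\,\nu_1^\varepsilon(d\ell)$. The second is a process of marked intervals with intensity $q\,ds\,\nu_2^\varepsilon(d\ell)\,\mathbb P(\xi\in de)$. With $\chi_u(J)=\mathbf 1_J(u)$, let
$$U_j(u)=\frac{I(\chi_u^{[j]})}{j!\,(p\vee1)^{j/2}},\qquad U'_k(u)=\frac{I((e\chi_u)^{[k]})}{k!\,(q\vee1)^{k/2}},$$
computed from the first and second process respectively.

**Lemma 4.4.** *The two models can be coupled so that $P_{jk}(u)-(B_{jk}/x)\,U_j(u/x)U'_k(u/x)$ is negligible for every $(j,k)\in\mathcal J$.*

**Proof.** By Lemma 4.3, keep only the sessions with $\varepsilon x<v\le x/\varepsilon$. Replace $W-\mu$ by $\zeta^{\varepsilon x}$ in each of the last $k$ kernels. Every error term contains $\eta^{\varepsilon x}$, so (4.6) bounds its variance for large $T$ by
$$C|J|\int_0^\infty\Delta(t)\,e^{-t/(2\varepsilon x)}dt\le C\varepsilon^{1-\theta}|J|\,x\Delta(x).$$
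This is negligible.

From now on $\varepsilon$ is fixed, and constants may depend on it. All kernels below are stationary in $u$, and their inner products vanish at lags above $x/\varepsilon$. For such kernels, (2.2) bounds the variance over $J$ by $C|J|\,x\prod_i\|f_{i,0}\|_2^2$. The first $j$ squared norms are $O(p)$ and the others are $O(q)$. By (4.7), changing the first $j$ kernels by $o(p)$ and the others by $o(q)$ in squared norm has a negligible effect. Two such changes will be made.

Call an on–off period *long* if it exceeds $\varepsilon x$. After a switch, the expected number of long periods that begin within time $x/\varepsilon$ is at most $Cx\bar F(\varepsilon x)=O(D(x))$, by the linear bound on the renewal function. Consequently a given session meets a long period with probability $O(D(x))$. Restarting at the end of the first one shows that the expected number of further long periods it meets is $O(D(x)^2)$.

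For the first change, restrict the first $j$ kernels to sessions that meet no long period. Replace each other kernel by $e\mathbf 1_{J'}(u)$. Here $J'$ is the intersection of the session with the first long period it meets, and $e$ is the value of $w-\mu$ on that period. This kernel is zero if there is no such period. By (4.4), the squared errors are $O(pD(x))=o(p)$ and $O(pD(x)^2)=o(q)$.

The two groups of kernels now have disjoint supports, so the integral factors. Measure time in units of $x$. The factors are then built from two independent stationary Poisson processes of intervals, the second with marks. Write their length measures as $p\,\nu_{1,T}$ and, for periods of type $i$, as $q\,\nu^{(i)}_{2,T}$. Counting the intervals that contain $[0,t]$ gives, for all $t\ge0$,
$$\nu_{1,T}^\sharp(t)=\frac{G_{(\varepsilon x,x/\varepsilon]}(xt)}{G(x)}+o(1)\longrightarrow(\nu_1^\varepsilon)^\sharp(t),$$
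$$(\nu^{(i)}_{2,T})^\sharp(t)=\frac{G_{(\varepsilon x,x/\varepsilon]}(xt)}{G(x)}\cdot\frac{\mathbb E[(L_i-xt)_+;L_i>\varepsilon x]}{\bar\mu D(x)}+o(1)\longrightarrow\pi_i\,(\nu_2^\varepsilon)^\sharp(t).$$
Covering functions are convex, with right derivative $-\nu(t,\infty)$. So the tails converge almost everywhere. Convergence of the covering functions at $t=0$ and Scheffé's lemma show that the tails converge in $L^1(dt)$.

For the second change, let $\ell_\nu(y)=\inf\{t\ge0:\nu(t,\infty)\le y\}$. A Poisson system with length measure $p\nu$ can be realized as the nonempty intervals $[s,s+\ell_\nu(y))$, where the points $(s,y)$, $y>0$, have intensity $p\,ds\,dy$. If two systems are realized from the same points, their kernels differ in squared norm by
$$p\int_0^\infty|\ell_\nu(y)-\ell_{\nu'}(y)|\,dy=p\int_0^\infty|\nu(t,\infty)-\nu'(t,\infty)|\,dt .$$
This replaces $\nu_{1,T}$ by $\nu_1^\varepsilon$ at cost $o(p)$. The same construction, applied independently to each mark, replaces $\nu_{2,T}^{(i)}$ by $\pi_i\nu_2^\varepsilon$ at cost $o(q)$. The result is the reduced model, and the coupling does not depend on $(j,k)$. ∎

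### 4.3 Limit results for the reduced model

Let $Z^{p,q,\varepsilon}_{jk}$ and $Z_j^{p,\varepsilon}$ be defined by (2.3) with $\nu_1^\varepsilon,\nu_2^\varepsilon$ in place of $\Lambda_a,\Lambda_b$. For finite $p$ and $q$,
$$Z^{p,q,\varepsilon}_{jk}(t)=\int_0^tU_j(u)U'_k(u)\,du .$$
The bound (2.4) and the continuity in $(p,q)$ remain valid. By attaching a uniform mark to each interval, the truncated random measures can be realized as increasing restrictions of $\mathcal M_1$ and $\mathcal M_2$. Then, for fixed $p,q\in(0,\infty]$,
$$Z^{p,q,\varepsilon}_{jk}(t)\to Z^{p,q}_{jk}(t)\quad\text{in }L^2\text{ as }\varepsilon\to0. \tag{4.9}$$
Let $\nu_{jk}^\varepsilon$ be the $\sqcap$-product of $j$ copies of $\nu_1^\varepsilon$ and $k$ copies of $\nu_2^\varepsilon$. It increases to $\Lambda_{ja+kb}$.

**Lemma 4.5.** *Fix $\varepsilon$. In cases (a) and (b), $\mathcal L\lim\,(\int_0^{nt}U_jU'_k\,du)_{(j,k)\in\mathcal J}$ is a Lévy process. Its exponent $\Psi^\varepsilon$ is obtained from (4.2) or (4.3) by replacing $\Lambda_{ja+kb}$, $\Lambda_{kb}$ and $Z_j^{p_*}$ with $\nu_{jk}^\varepsilon$, $\nu^\varepsilon_{0k}$ and $Z_j^{p_*,\varepsilon}$.*

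**Proof.** Fix real numbers $z_{jk}$ and put $U=\sum z_{jk}U_jU'_k$. This process is stationary, centered and $(1/\varepsilon)$-dependent, with $\mathbb EU(0)^2=O(1/n)$. Hence for any Borel set $E$ of finite measure,
$$\mathbb E\Bigl(\int_EU\Bigr)^2\le C|E|/n. \tag{4.10}$$

First consider one block, $Y=\int_0^MU$, with $M$ fixed. Let $N_2$ be the number of marked intervals meeting $[0,M]$. It is Poisson with mean $O(q)$, and $q\to0$. Let $\Sigma'_i(u)$ be the $i$th elementary symmetric function of the marks of the intervals covering $u$. For $u\in[0,M]$, the generating function $\mathcal E$ gives
$$U'_k(u)=\Sigma'_k(u)+\sum_{i<k}O(q^{k-i})\,\Sigma'_i(u),\qquad|\Sigma'_i(u)|\le\binom{N_2}i .$$
Now $\mathbb E\binom{N_2}i^2=O(q^i)$ and $\mathbb E[\binom{N_2}k^2;N_2>k]=O(q^{k+1})$. Therefore
$$\mathbb E\bigl(U'_k(u)-\Sigma'_k(u)\mathbf 1\{N_2=k\}\bigr)^2=O(q^{k+1}).$$
In case (a) the same holds for $U_j$, with the analogous quantities $\Sigma_j$ and $N_1$ of the first system and with error $O(p^{j+1})$.

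Obtain $Y^*$ from $Y$ by replacing $U'_k$ with $\Sigma'_k\mathbf 1\{N_2=k\}$. In case (a), also replace $U_j$ with $\Sigma_j\mathbf 1\{N_1=j\}$. Independence of the two systems gives $\mathbb E(Y-Y^*)^2=o(1/n)$. Since $\mathbb EY=0$ and $|\psi(y)-\psi(y')|\le|y-y'|(|y|+|y'|)$,
$$n(\mathbb Ee^{iY}-1)=n\,\mathbb E\psi(Y^*)+o(1).$$

On $\{N_2=k\}$, the function $\Sigma'_k$ equals the product of the $k$ marks on the intersection of the $k$ intervals, and is zero elsewhere. Write $\ell_M=|[s,s+\ell)\cap[0,M]|$. In case (b), the law of a Poisson process with exactly $k$ points and the stationarity of the $U_j$ give
$$n\,\mathbb E\psi(Y^*)=e^{-O(q)}\frac{nq^k}{k!}\iint\mathbb E\,\psi\Bigl(\xi^{(k)}\sum_jz_{jk}Z_j^{p,\varepsilon}(\ell_M)\Bigr)\,ds\,\nu_{0k}^\varepsilon(d\ell).$$
The integrand converges boundedly as $p\to p_*$, by continuity in law, (2.4) and $|\psi(y)|\le2|y|$.

In case (a) the events $\{N_1=j,N_2=k\}$ are disjoint, so
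$$n\,\mathbb E\psi(Y^*)=e^{-O(p)}\sum_{(j,k)\in\mathcal J}\frac{np^jq^k}{j!\,k!}\iint\mathbb E\,\psi(z_{jk}\xi^{(k)}\ell_M)\,ds\,\nu_{jk}^\varepsilon(d\ell).$$
In both cases $\ell\le1/\varepsilon$. So $\ell_M=\ell\,\mathbf 1_{[0,M]}(s)$ outside a set of $s$ of measure at most $2/\varepsilon$. It follows that
$$\lim_{T\to\infty}n(\mathbb Ee^{iY}-1)=M\Psi^\varepsilon(z)+O(1), \tag{4.11}$$
where the remainder is bounded uniformly in $M$.

Now use Bernstein's blocks. Fill $[0,nt]$ with blocks of length $M$ separated by gaps of length $1/\varepsilon$. The block integrals are independent copies of $Y$. By (4.11), the characteristic function of their sum tends to
$$\exp\Bigl\{t\,\frac{M\Psi^\varepsilon(z)+O(1)}{M+1/\varepsilon}\Bigr\}.$$
By (4.10), the integral over the rest of $[0,nt]$ has asymptotic variance $O(1/M)$. Letting $M\to\infty$ gives the limit $e^{t\Psi^\varepsilon(z)}$.

Increments over adjacent time intervals become independent when one gap is removed between them. By (4.10), this removal does not affect the limit. ∎

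### 4.4 Proof of main results

**Proof of Theorem 4.3.** By Lemma 4.4, for each $t$,
$$\lim_{\varepsilon\to0}\limsup_{T\to\infty}\ \mathbb E\Bigl|\frac{S_{jk}(Tt)}{B_{jk}}-\int_0^{nt}U_jU'_k\,du\Bigr|=0 .$$
It is therefore enough to let $T\to\infty$ in the reduced model and then let $\varepsilon\to0$.

In case (c), $n=1$ and $p=q/D(T)\to\infty$. The result follows from continuity in $(p,q)$ and (4.9).

In cases (a) and (b), Lemma 4.5 applies, and it remains to show that $\Psi^\varepsilon$ converges to (4.2) or (4.3). The density of $\nu_{jk}^\varepsilon$ with respect to $\Lambda_{ja+kb}$ increases to 1 almost everywhere. In case (a) the integrand is $O(\ell\wedge\ell^2)$, so dominated convergence applies.

In case (b) the integrands converge by (4.9). By (2.4) they are at most $C\sum_j\ell^{2-ja}$ for $\ell\le1$, and at most $C\ell$ for $\ell>1$. This bound is $\Lambda_{kb}$-integrable because $ja+kb<1$ and $kb>0$, so dominated convergence applies again. The same bounds show that the limiting exponents are continuous in $z$. ∎

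**Proof of Theorem 4.1.** Apply Theorem 4.3 with $\mathcal J=\{(0,1),(1,1)\}$ and use (3.1). In (i)–(iii), equation (4.1) gives $nq=1$, and $n\to\infty$.

Part (i) is case (a) with $c_{01}=1$ and $c_{11}=0$. The convergence in (ii) is case (b) with $p_*=\kappa$.

To see that the limit in (ii) is not stable, let $\Psi$ be its exponent. Then
$$-\operatorname{Re}\Psi(z)=\int\mathbb E\bigl[1-\cos\bigl(z\xi(\ell+\mathsf T_\kappa(\ell))\bigr)\bigr]\Lambda_b(d\ell).$$
As $z\downarrow0$, substitute $\ell=y/z$. By (2.4), $z\mathsf T_\kappa(y/z)\to0$ in probability. Fatou's lemma gives $-\operatorname{Re}\Psi(z)\ge cz^{1+b}$ for small $z$.

As $z\to\infty$, substitute $\ell=yz^{-1/(1-a/2)}$. Then $z\ell\to0$, and by (2.5), $z\mathsf T_\kappa(\ell)$ converges in law to $\sqrt\kappa\,Z_1^\infty(y)$. Fatou's lemma gives $-\operatorname{Re}\Psi(z)\ge cz^\gamma$ for large $z$. Since $\gamma>1+b$, no single power of $z$ satisfies both bounds.

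In (iii), use case (b) with $p_*=\infty$. Since $S_{01}(Tt)=O_P(x)$, only $S_{11}$ contributes. The exponent is
$$\int\mathbb E\Bigl[\exp\Bigl\{-\frac{z^2\xi^2\ell^{2-a}}{(1-a)(2-a)}\Bigr\}-1\Bigr]\Lambda_b(d\ell).$$
Integration by parts gives $\int(1-e^{-c\ell^{2-a}})\,\Lambda_b(d\ell)=b\,\Gamma(1-\gamma/2)\,c^{\gamma/2}$, so the exponent is $-c_\gamma|z|^\gamma$.

In (iv) and (v), use case (c). Here $B_{01}/B_{11}=p(T)^{-1/2}\to0$, so again only $S_{11}$ contributes. Self-similarity in (v) follows by rescaling the intervals in (2.3). ∎

**Proof of Theorem 4.2.** Let $j\in\{0,1\}$ satisfy $ja+b>1$, so that $G^{j+1}r$ is integrable. The function $G^{j+1}$ is the covering function of a nonzero measure $\nu$. Hence
$$\sigma_j^2=\int\operatorname{Var}\Bigl(\int_0^\ell W(u)\,du\Bigr)\nu(d\ell)>0.$$

Restrict the kernels of $\lambda^{-(j+1)/2}P_{j1}$ to $v\le v_0$. By (2.2), the restricted process has autocovariance $G_{[0,v_0]}^{j+1}r$, and the error has autocovariance $(G^{j+1}-G_{[0,v_0]}^{j+1})r$. The integral of the error over $[0,Tt]$, divided by $\sqrt T$, therefore tends to zero in $L^2$ as $v_0\to\infty$, uniformly in $T$.

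The restricted processes are jointly $v_0$-dependent, and they are orthogonal for different $j$. Their fourth moments are uniformly bounded, by Lemma 4.1 and $\inf\lambda_T>0$. Bernstein's blocks and Lyapunov's theorem show that $S_{j1}(Tt)/\sqrt{T\lambda^{j+1}}$ converges to a Brownian motion with variance $\sigma_j^2t$. When both values of $j$ qualify, the convergence is joint and the limits are independent. This proves (i).

For (ii), it suffices to treat subsequences on which either $q(T)\to0$ or $q(T)\ge\delta>0$.

In the first case, pass to further subsequences on which $p(x)$ converges in $[0,\infty]$. Theorem 4.3(a) or (b), with $\mathcal J=\{(0,1)\}$, gives $\mathcal L\lim S_{01}(Tt)/x=\mathsf S(t)$. By Lemma 4.3, $S_{01}$ is approximated using only sessions with $v>\varepsilon x$. The approximation of $S_{11}$ above uses only sessions with $v\le v_0$. For large $T$ these two approximations are independent, so the limits are independent.

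In the second case $x\ge(\delta\wedge1)T$, so $x=Tq(x)\le CTq(T)$. Also, (4.6) gives $S_{01}(Tt)=O_P(T\sqrt{q(T)})=O_P(Tq(T))$. Since $2b>a+b>1$, we have $Tq(T)=o(\lambda\sqrt T)$. Thus $\kappa=0$, and only the Brownian term remains. ∎

**Remark.** If sample means are used for centering, $Q(T)$ is replaced by $Q(T)-S_{10}(T)S_{01}(T)/T$. By (4.6), $S_{10}(T)/T=O_P(\sqrt{p(T)})$. In Theorem 4.1(i)–(iii) we have $p(T)=o(p(x))$, so the limit is unchanged. In (iv) and (v), Theorem 4.3(c) replaces $Z_{11}(1)$ by $Z_{11}(1)-Z_{10}(1)Z_{01}(1)$.

## 5 Weak convergence

### 5.1 The two continuous limits

**Theorem 5.1.** *The convergence in Theorem 4.1(iv) and (v), and in Theorem 4.3(c), holds weakly in $C[0,\infty)$ with the topology of locally uniform convergence.*

**Proof.** Choose $\theta'$ with $ja+kb<\theta'<1$. For $0<t-s\le1$, (4.6), (2.1) and (4.7) give
$$\mathbb E\bigl(S_{jk}(Tt)-S_{jk}(Ts)\bigr)^2\le CT(t-s)\int_0^{T(t-s)}\Delta(u)\,du\le CB_{jk}^2\,(t-s)^{2-\theta'}.$$
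Since $2-\theta'>1$, Kolmogorov's criterion gives tightness. ∎

### 5.2 The second and third regimes

The stable limits of Roueff, Samorodnitsky and Soulier (2012) hold in the $M_1$ topology. In regimes (ii) and (iii), however, each jump is traced out by a Telecom or fBm path, which need not be monotone. The obstruction is similar to that for moving averages with coefficients of both signs [Avram and Taqqu (1992)].

**Theorem 5.2.** *In Theorem 4.1(ii) and (iii), the normalized processes are not tight in $D[0,1]$ with the $M_1$ topology.*

**Proof.** Tightness requires that the probability of a rise of 1 followed by a fall of 1, within a time tending to zero, tends to zero [Whitt (2002), Section 12.12]. This will be contradicted.

Let $B$ be the normalization of $Q$. In the reduced model put
$$Y_i=B^{-1}\int_i^{i+1}U_1'(u)\,\bigl(x+B_{11}U_1(u)\bigr)\,du .$$
Apply (4.8) to the intervals $[ix,(i+1)x]$, and sum Markov's and Chebyshev's inequalities over $0\le i\le n-1$. The probability that some $Y_i$ differs from $(Q((i+1)x)-Q(ix))/B$ by more than 1 tends to zero as $T\to\infty$ and then $\varepsilon\to0$.

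Let $E_i$ be the event that all of the following hold:

- exactly one marked interval meets $[i,i+2]$;
- that interval starts in $(i-1,i]$ and has length in $[3,4]$;
- $Y_i>2$ and $Y_{i+1}<-2$.

Under the first two conditions, $U'_1$ equals the mark plus $O(q)$ throughout $[i,i+2]$. Put $c_1=\Lambda_b([3,4])$. Let $\Theta(\ell)=\ell+\mathsf T_\kappa(\ell)$ in case (ii), and $\Theta=Z_1^\infty$ in case (iii). Since $nq=1$,
$$\liminf_{\varepsilon\to0}\liminf_{T\to\infty}n\,\mathbb P(E_i)\ge c_0:=c_1\,\mathbb P\bigl(\xi\Theta(1)>2,\ \xi(\Theta(2)-\Theta(1))<-2\bigr).$$

The pair of increments of $\Theta$ has support $\mathbb R^2$, so $c_0>0$. For fBm this is clear. For the Telecom process, consider the contributions of the intervals contained in $[0,1]$ and of those contained in $[1,2]$. They are independent of each other and of the remaining intervals. Each is infinitely divisible with small jumps of infinite variation, and so has support $\mathbb R$ [Sato (1999), Theorem 24.10].

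Distinct events $E_i$ require marked intervals with disjoint sets of starting points. Thus $\mathbb P(E_i)\le c_1q$, and $\mathbb P(E_i\cap E_{i'})\le(c_1q)^2$ for $i\ne i'$. The second moment inequality gives
$$\liminf_{\varepsilon\to0}\liminf_{T\to\infty}\ \mathbb P\Bigl(\bigcup_{0\le i\le n-2}E_i\Bigr)\ge\frac{c_0^2}{c_1+c_1^2}>0 .$$
So with probability bounded away from zero, $Q(T\cdot)/B$ rises by 1 and then falls by 1 within time $2/n\to0$. ∎

## 6 Numerical illustration

Suppose the tails are asymptotic to powers and $\lambda=T^\beta$ with $\beta\ge0$. Then
$$x\asymp(\lambda T)^{1/(1+b)},\qquad p(x)\asymp(\lambda^{\alpha_{min}}T^{-a})^{1/(1+b)},\qquad q(T)\asymp\lambda T^{-b}.$$
The critical exponents are $\beta=a/\alpha_{min}$ and $\beta=b$, as stated in Section 1.

Series 1–3 of Rolls (2010) use $\alpha_{sess}=1.2$ and $\alpha_{min}=1.4$. Then $a=0.2$ and $b=0.6$, so Theorem 4.1 applies. The entries of Table 1 are computed from the theorem; no simulations were run.

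**Table 1.** Limits of $Q$ for $\alpha_{sess}=1.2$, $\alpha_{min}=1.4$ and $\lambda=T^\beta$.

| Growth | Normalization | Limit |
|---|---|---|
| $0\le\beta<1/7$ | $T^{5(1+\beta)/8}$ | stable Lévy motion, index $8/5$ |
| $\beta=1/7$ | $T^{5/7}$ | nonstable Lévy process |
| $1/7<\beta<3/5$ | $T^{(9+17\beta)/16}$ | symmetric stable Lévy motion, index $16/9$ |
| $\beta=3/5$ | $T^{6/5}$ | Gaussian–Poisson double integral |
| $\beta>3/5$ | $T^{3/5+\beta}$ | Gaussian double integral, self-similar with index $0.6$ |

The integrated session count changes from stable to Gaussian at $\beta=1/5$, which lies in the interior of the third regime. Series 4 has $\alpha_{sess}=1.8$ and $b=1.2$, which is in the range of Theorem 4.2(i).

## 7 Conclusions

Random centering makes the residual workload uncorrelated with the session count, but the empirical covariance retains the memory of both. For $\alpha_{min}+2\alpha_{sess}<4$ it passes through five regimes, including two stable regimes with different indices. The cause is that long sessions become plentiful at a lower arrival rate than long stretches without a switch. Two stable indices likewise occur for every mixed polynomial $P_{jk}$ with $j,k\ge1$ and $ja+kb<1$.

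The boundaries $\alpha_{min}+2\alpha_{sess}=4$ and $\alpha_{min}+\alpha_{sess}=3$ have not been treated, and neither have sessions of infinite mean duration. Theorem 5.2 also raises the question of the limit of the running maximum of $Q$ in the second and third regimes. That limit should depend on the paths inside the jumps.
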